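# Designing voting weights for the Felsenthal Owen index

Claude

*Autonomous unpublished manuscript*

## Abstract

The Felsenthal Owen index measures voting power when players are grouped into a priori unions and only winning coalitions of least size form. This paper studies its inverse problem: finding weights that produce a prescribed distribution of power. Let $n$ be the number of players and $\Delta$ the largest share that the target assigns to a union. For every partition, every target and every majority requirement in $[1/2,1)$, we prove that some weights meet the target with total error $O(\Delta\ln n)$. The division of power inside the unions is unrestricted. If the shares of the unions are within a constant factor of each other and $\Delta\ln n$ is below an absolute constant, the error is $O(\Delta)$, which is optimal in the worst case.

The error can also be concentrated on any chosen set of unions. Outside that set it is, up to a polynomial factor in $n$, exponentially small in the share of the set divided by $\Delta$. The proofs rest on a limit law: in every weighted voting game whose least winning size is much larger than $\ln n$, the Felsenthal index is close to a scaled logistic function of the weights.

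**Keywords:** Weighted voting games, Felsenthal index, A priori unions, Inverse problem, Limit theorems.

## 1 Introduction

The designer of a voting body chooses weights, but what matters to its members is power. The two can remain far apart however large the body is. Suppose that $6h$ members have weight 3, another $6h$ have weight 2, and half of the total weight is needed to win. The smallest winning coalitions consist of $5h$ heavy members. If only such coalitions form, the light members have 40% of the weight and no power.

The assumption that only the smallest winning coalitions form underlies the index of Felsenthal [8]. Mascareñas-Pazos, Lorenzo-Freire and Alonso-Meijide [15] combined it with the a priori unions of Owen [17] and axiomatized the resulting *Felsenthal Owen index*. They found large gaps between weight and power at the International Monetary Fund (IMF), and recommended that the index be considered when weights and quotas are reformed. This raises a prior question: which distributions of power can a reform achieve?

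For indexes without unions, this is known as the *inverse problem*. It has been approached by iterative methods, including for the IMF [13], by integer programming [10, 11] and by approximation algorithms [6]. Guarantees that a target is attainable usually come from limit theorems under which power is nearly proportional to weight. Such theorems were proved by Neyman [16] for the Shapley-Shubik index, by Lindner and Machover [14] for the Banzhaf index in special cases, and by Kurz, Napel and Nohn [12] for the nucleolus. In the other direction, Alon and Edelman [1] showed that some concentrated targets stay far from every Banzhaf vector; $(3/4,1/4,0,\dots,0)$ is an example [11]. Kurz [10] extended this obstruction to many indexes and left games with a priori unions for future research.

The Felsenthal Owen index presents two difficulties. Proportional weights fail, as the example above shows. Moreover, a union may have only two or three members, so its internal games have very few possible power vectors.

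In this paper we show that every target is approximately attainable if the largest share $\Delta$ of a union is small compared with $1/\ln n$, whatever the target prescribes inside the unions (Theorem 4.1). We also prove worst-case lower bounds (Theorem 4.2). Two further results enter the proof. The first replaces proportionality with a logistic law, which is informative when the least winning size is much larger than $\ln n$ (Theorem 3.2). The second shows that, if the game among unions has sufficiently many least size winning coalitions, every division of power inside the unions can be approximated without changing that game (Theorem 4.3). To our knowledge, these are the first general limit and attainability theorems for either index.

Section 2 fixes notation. Section 3 proves the logistic law, and Section 4 treats the inverse problem. Section 5 returns to the IMF and is followed by concluding remarks. The Appendix proves the lower bounds.

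## 2 Preliminaries

We write $x(S)=\sum_{i\in S}x_i$, $\|x\|=\sum_i|x_i|$ and $y_+=\max\{y,0\}$. For a family of sets $\mathcal F$, we denote by $\mathcal F_i$ the members that contain $i$. A *$c$-set* is a set with $c$ elements.

### 2.1 Weighted voting games

Let $N=\{1,\dots,n\}$, with $n\ge2$. In the *weighted voting game* $[q;w]$, where $w\in\mathbb R^N_{\ge0}$ and $0<q\le w(N)$, the winning coalitions are $W=\{S\subseteq N: w(S)\ge q\}$. The ratio $q/w(N)$ is the *majority requirement*.

Let $c_W$ be the least size of a winning coalition, and $W^{ls}$ the family of winning coalitions of that size. The *Felsenthal index* is the probability vector given by
$$
\psi_i[q;w]=\frac{|W^{ls}_i|}{c_W\,|W^{ls}|}.
$$
A player of weight zero has index zero.

A *threshold family* of $c$-sets of a finite set $V$ is a nonempty family
$$
\{S\subseteq V: |S|=c,\ x(S)\ge r\},\qquad x\in\mathbb R^V,\ r\in\mathbb R.
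$$
In particular, $W^{ls}$ is a threshold family.

### 2.2 Weighted voting games with a priori unions

Let $P=\{P_k:k\in U\}$ be a partition of $N$ into $u=|U|$ unions, and put $X_k=w(P_k)$. The *quotient game* is $\overline W=[q;X]$.

For $R\in\overline W^{ls}$ and $k\in R$, the members of $P_k$ play an *internal game*. They keep their own weights, and the quota is $q-X(R\setminus\{k\})$. This quota lies in $(0,X_k]$, because $R$ is minimal winning. For weighted games, the *Felsenthal Owen index* [15] of a player $i\in P_k$ is
$$
\Psi_i=\frac1{c_{\overline W}\,|\overline W^{ls}|}\sum_{R\in\overline W^{ls}_k}\psi_i\big[q-X(R\setminus\{k\});\,w|_{P_k}\big]. \tag{1}
$$
Summing over $P_k$ gives the quotient game property
$$
\Psi(P_k)=\psi_k[q;X]. \tag{2}
$$

A *target* is a probability vector $t\in\mathbb R^N$. The *share* of union $k$ is $\tau_k=t(P_k)$, and $\Delta=\max_k\tau_k$.

**Example 2.1.** Consider $[7;3,1,4,3]$ with unions $\{1,2\}$, $\{3\}$ and $\{4\}$. Any two unions win, and no single union does. The first union plays $[3;3,1]$ when allied with the second, and $[4;3,1]$ when allied with the third. These games have Felsenthal indexes $(1,0)$ and $(1/2,1/2)$, so
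$$
\Psi=\left(\tfrac14,\tfrac1{12},\tfrac13,\tfrac13\right).
$$
The first union divides its power in the ratio $3:1$, which is impossible for the Felsenthal index of a two-player game.

## 3 From weights to power

Let $V$ have $v$ elements. For $\pi\in(0,1)^V$, let $Q_\pi$ be the law of a random subset of $V$ that contains each $k$ independently with probability $\pi_k$.

The next lemma compares a threshold family with such a law. It is a finite counterpart of the Gibbs conditioning principle (see Csiszár [4]) that needs no regularity of the weights.

**Lemma 3.1.** *Let $\mathcal F=\{S:|S|=c,\ x(S)\ge r\}$ be a threshold family, with $1\le c<v$. There are $\beta\ge0$ and $\gamma\in\mathbb R$ such that the numbers $\pi_k=(1+e^{-\beta x_k-\gamma})^{-1}$ sum to $c$ and*
$$
\frac1{|\mathcal F|}\le(3v)^5\,Q_\pi(S)\qquad\text{for every }S\in\mathcal F.
$$

*Proof.* **Comparison on the $c$-sets.** Let $G_\beta$ be the law on $c$-sets proportional to $e^{\beta x(S)}$. We first find $\beta\ge0$ with
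$$
1/|\mathcal F|\le64c^2v^2\,G_\beta(S)\qquad\text{for every }S\in\mathcal F. \tag{3}
$$
If $G_0(\mathcal F)\ge1/2$, take $\beta=0$. Otherwise, since $G_\beta(\mathcal F)\to1$ as $\beta\to\infty$, we can choose $\beta>0$ with $G_\beta(\mathcal F)=1/2$.

Put $y=\ln(8cv^2)$. Call a $c$-set $T$ *irregular* if $\beta(x_a-x_b)>y$ for some $a\notin T$ and $b\in T$. For a fixed such pair, replacing $b$ by $a$ is injective and multiplies probabilities by more than $e^y$. Hence the irregular sets have total probability at most $v^2e^{-y}=1/(8c)$.

Draw $S$ and $S'$ independently from $G_\beta$. List $S\setminus S'$ as $a_1,\dots,a_h$ and $S'\setminus S$ as $b_1,\dots,b_h$, in independent uniformly random orders. For $0\le j\le c$, obtain $(S_j,S'_j)$ by exchanging $a_l$ and $b_l$ for all $l\le\min\{j,h\}$. This is an involution on pairs with lists, and it preserves their probability $G_\beta(S)G_\beta(S')/(h!)^2$. Thus $S_j$ and $S'_j$ both have law $G_\beta$.

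With probability $1/4$, we have $S_0=S\in\mathcal F$ and $S_c=S'\notin\mathcal F$. In that event, some $j<c$ has $S_j\in\mathcal F$ and $S_{j+1}\notin\mathcal F$. The set $S'_j$ contains $b_{j+1}$ but not $a_{j+1}$. So either $S'_j$ is irregular, or $S_j$ belongs to
$$
\mathcal E=\{T\in\mathcal F:\beta x(T)\le\beta r+y\}.
$$
A union bound gives $1/4\le c\,G_\beta(\mathcal E)+1/8$. Every $S\in\mathcal F$ and $T\in\mathcal E$ satisfy $G_\beta(T)\le e^yG_\beta(S)$. Therefore $1/(8c)\le|\mathcal F|e^yG_\beta(S)$, which is (3).

**Passing to independent choices.** Choose $\gamma$ so that $\pi(V)=c$. Conditioned on size $c$, the law $Q_\pi$ is $G_\beta$. If a sum of independent Bernoulli variables has an integer mean, that integer is a most likely value [5]. Hence $Q_\pi(S)\ge G_\beta(S)/(v+1)$ for every $c$-set $S$. Finally, $64c^2v^2(v+1)\le(3v)^5$. ∎

We use the lemma through one inequality. Suppose that a probability law $\mu$ on subsets of $V$ satisfies $\mu\le LQ_\pi$, and let $p_k$ be the $\mu$-probability of containing $k$. For any positive numbers $\lambda_k$, Jensen's inequality gives
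$$
\prod_k\lambda_k^{p_k}\le\mathbb E_\mu\prod_{k\in S}\lambda_k\le L\prod_k(1-\pi_k+\pi_k\lambda_k). \tag{4}
$$

**Theorem 3.2 (logistic law).** *For every weighted voting game $[q;w]$ with least winning size $c<n$, there are $\beta\ge0$ and $\gamma\in\mathbb R$ such that*
$$
\sum_{i\in N}\left|\psi_i[q;w]-\frac1c\cdot\frac1{1+e^{-\beta w_i-\gamma}}\right|\le\sqrt{\frac{10\ln(3n)}{c}}.
$$

*Proof.* Apply Lemma 3.1 to $W^{ls}$. Let $\mu$ be uniform on this family, so that $p=c\psi$. In (4), let $\lambda_i$ tend to $p_i/\pi_i$. The last product tends to $\prod_i(1+p_i-\pi_i)$, which is at most $e^{p(N)-\pi(N)}=1$. Thus
$$
\sum_i\psi_i\ln\frac{\psi_i}{\pi_i/c}\le\frac{5\ln(3n)}c.
$$
By Pinsker's inequality, the left side is at least $\frac12\|\psi-\pi/c\|^2$. ∎

By (2), the same law applied to the quotient game describes the total Felsenthal Owen power of each union.

## 4 From power to weights

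We now state the main result and the lower bounds that accompany it.

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Let $P$ be a partition of $N$, let $t$ be a target, and let $\alpha\in[1/2,1)$. Each of the following bounds is met by some weighted voting game with majority requirement $\alpha$.*

*(a) Without further assumptions, $\|\Psi-t\|\le C\Delta\ln n$.*

*(b) If $C\Delta\ln n\le1$ and every union has share at least $\Delta/\rho$, where $\rho\ge1$, then $\|\Psi-t\|\le C\Delta\ln(2\rho)$.*

*(c) For any set of unions $B\subseteq U$ chosen in advance,*
$$
\sum_{k\notin B}\ \sum_{i\in P_k}|\Psi_i-t_i|\le(3n)^{17}\,2^{-\tau(B)/(16\Delta)}.
$$

By part (c), once unions with total share of order $\Delta\ln(n/\varepsilon)$ are set aside, all the other players can be given their targets with total error at most $\varepsilon$.

**Theorem 4.2.** *Let $P$ be a partition with $u\ge2$ unions.*

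*(a) If $\tau=(2,\dots,2,1)/(2u-1)$, then every weighted voting game has $\|\Psi-t\|\ge\Delta/6$.*

*(b) For every integer $b$ with $1\le b\le u/4$, there is a target with all shares in $[1/(2u),2/u]$ such that, for every weighted voting game and every set $B$ of at most $b$ unions,*
$$
\sum_{k\notin B}\ \sum_{i\in P_k}|\Psi_i-t_i|>u^{-2}\,2^{-34b}.
$$

Part (a) shows that the order $\Delta$ in Theorem 4.1(b) is optimal for each fixed $\rho\ge2$. The targets in part (b) satisfy $|B|\le4\tau(B)/\Delta$. Hence the exponent in Theorem 4.1(c) is optimal up to a constant factor.

The proof of Theorem 4.1 follows the two levels of the index.

### 4.1 Power inside unions

Example 2.1 suggests that the other unions act on $P_k$ like a random quota. Random quotas are a known way of making Shapley-Shubik power proportional to weight [7]. Here the distribution of the quota is dictated by the quotient game and proportionality is unavailable, so we use a topological argument.

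**Theorem 4.3.** *Let $\overline W=[q;X]$ be a weighted voting game on $U$ whose least size winning coalitions have pairwise distinct weights. For each $k$, let $\sigma^k$ be a probability vector on $P_k$. Then the weights $X_k$ can be divided among the members of the unions so that, for every $k$,*
$$
\sum_{i\in P_k}\big|\Psi_i-\psi_k[q;X]\,\sigma^k_i\big|\le\frac{2|P_k|^2}{c_{\overline W}\,|\overline W^{ls}|}.
$$

Every weighted game on $U=\{1,\dots,u\}$ has such a representation: add $\eta2^k$ to $X_k$ for a small $\eta>0$.

*Proof.* By (1), the unions can be treated separately. Fix $k$, and put $m=|P_k|$ and $M=|\overline W^{ls}_k|$. If $M=0$, any division works. Otherwise, the internal quotas $y_1,\dots,y_M$ are distinct numbers in $(0,X_k]$. Choose $\eta>0$ smaller than each of them and than each distance between two of them.

**An exact solution for smoothed quotas.** On the simplex $\{w\in\mathbb R^{P_k}_{\ge0}:w(P_k)=X_k\}$, define the probability vector
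$$
F(w)=\frac1{M\eta}\sum_{j=1}^M\int_{y_j-\eta}^{y_j}\psi[y;w]\,dy.
$$
If $y$ is not a subset sum of $w$, a small change of $w$ leaves the game $[y;w]$ unchanged. So $F$ is continuous, by dominated convergence. Moreover, $w_i=0$ implies $F_i(w)=0$.

The Knaster-Kuratowski-Mazurkiewicz lemma states that closed sets $K_i$, indexed by the vertices of a simplex, have a common point if the face spanned by each vertex set $I$ lies in $\bigcup_{i\in I}K_i$.

Take $K_i=\{w:F_i(w)\ge\sigma^k_i\}$. If $w$ is supported on $I$, then $\sum_{i\in I}F_i(w)=1\ge\sigma^k(I)$, so the condition holds. At a common point $w$ we have $F(w)=\sigma^k$, since both vectors sum to 1.

**Removing the smoothing.** Fix this $w$. We bound the total variation of $y\mapsto\psi[y;w]$ on $(0,X_k]$.

As $y$ decreases, the least winning size drops at most $m-1$ times, and each drop moves $\psi$ by at most 2. While that size equals $m$, the index is constant. While it equals $s<m$, the family of winning $s$-sets grows, and $\psi$ is the average of the uniform distributions on its members. Adding the $h$-th member moves this average by at most $2/h$. These moves total at most $2\ln\binom ms\le2m$. The total variation is therefore at most $2(m-1)(m+1)\le2m^2$.

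The intervals $[y_j-\eta,y_j]$ are disjoint, so
$$
\Big\|\frac1M\sum_{j=1}^M\psi[y_j;w]-\sigma^k\Big\|\le\frac{2m^2}M.
$$
Multiplying by $\psi_k[q;X]=M/(c_{\overline W}|\overline W^{ls}|)$ and using (1) completes the proof. ∎

### 4.2 Power among unions

We next need a large threshold family in which each element appears with approximately a prescribed frequency. Threshold families correspond to the vertices of the polytope of degree sequences of uniform hypergraphs [2, 9]. In those terms, we find a boundary point with exactly the right frequencies and then move it to a nearby vertex.

**Proposition 4.4.** *Let $c\ge1$ be an integer, and let $p\in[0,1/8]^V$ satisfy $p(V)=c$. Each of the bounds below holds for some threshold family $\mathcal C$ of $c$-sets, where $\hat p_k=|\mathcal C_k|/|\mathcal C|$. In each case $|\mathcal C|\ge(3v)^{-14}2^c$, and the members of $\mathcal C$ have pairwise distinct weights.*

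*(i) For a given $B\subseteq V$,*
$$
\sum_{k\notin B}|\hat p_k-p_k|\le(3v)^{15}\,2^{-p(B)}.
$$

*(ii) With $\delta=\min_kp_k$, and $\delta^{-3}=\infty$ if $\delta=0$,*
$$
\|\hat p-p\|\le24+8\ln\min\{v^2,\,1+\delta^{-3}\}+(3v)^{15}(8/9)^{c/4}.
$$

*Proof.* Note that $v\ge8c$. For a function $f$ on the $c$-sets, write $d_k(f)=\sum_{S\ni k}f(S)$.

**A fractional solution.** Maximize $A=\sum_Sf(S)$ subject to $0\le f\le1$ and $d_k(f)=p_kA$ for all $k$. From now on, $f$ is a maximizer and $A$ is the maximum. The vector $p$ is a convex combination of indicator vectors of $c$-sets, so $A\ge1$.

By linear programming duality, there is $x\in\mathbb R^V$ such that $f$ maximizes
$$
\sum_Sf(S)\big(1+x(S)-x\cdot p\big)
$$
subject only to $0\le f\le1$. Put $r=x\cdot p-1$, and define the following families of $c$-sets:
$$
\mathcal F=\{S:x(S)\ge r\},\qquad\mathcal F^+=\{S:x(S)>r\},\qquad\mathcal T=\mathcal F\setminus\mathcal F^+.
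$$
Then $f=1$ on $\mathcal F^+$ and $f=0$ outside $\mathcal F$. In particular, $|\mathcal F^+|\le A\le|\mathcal F|$. We call the members of $\mathcal T$ *ties*.

**The number of ties.** We claim that
$$
|\mathcal F|\le A\min\{v^2,\,1+\delta^{-3}\}. \tag{5}
$$
Some $c$-set has weight at least $x\cdot p>r$, so no tie has maximum weight. Exchanging a single element therefore turns any tie into a member of $\mathcal F^+$. This gives $|\mathcal T|\le c(v-c)|\mathcal F^+|$, and hence the first bound.

For the second bound, assume $\delta>0$ and $\mathcal T\ne\emptyset$, so that $x$ is not constant. Let $x^*$ be the $c$-th largest coordinate of $x$, and put $Y=\sum_k|x_k-x^*|>0$. For a tie $S$, set
$$
I(S)=\sum_{a\notin S,\,b\in S}(x_a-x_b)_+=\int_{\mathbb R}|\{a\notin S:x_a>y\}|\;|\{b\in S:x_b\le y\}|\,dy.
$$
We bound the integrand in two cases, reading $0/0$ as $0$.

- For $y>x^*$, let $m(y)\le c$ count the elements with $x_k>y$, and let $\ell(y)$ count those among them outside $S$. The integrand is $\ell(c-m+\ell)\ge c\ell^2/m$.
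- For $y<x^*$, let $m(y)\le v-c$ count the elements with $x_k\le y$, and let $\ell(y)$ count those among them inside $S$. The integrand is $\ell(v-c-m+\ell)\ge(v-c)\ell^2/m\ge c\ell^2/m$.

We have $\int m=Y$. Since $x(S)<x\cdot p$, we also have
$$
\int\ell=\sum_k(x_k-x^*)_+-\sum_{k\in S}(x_k-x^*)\ge\sum_k\big[(1-p_k)(x_k-x^*)_++p_k(x^*-x_k)_+\big]\ge\delta Y.
$$
The Cauchy-Schwarz inequality now gives $I(S)\ge c\delta^2Y$.

On the other hand, if $x_a>x_b$, then replacing $b$ by $a$ maps the ties containing $b$ but not $a$ injectively into $\mathcal F^+$. Hence
$$
\sum_{S\in\mathcal T}I(S)\le|\mathcal F^+|\sum_{a,b}(x_a-x_b)_+\le|\mathcal F^+|\,vY.
$$
As $c\ge\delta v$, we obtain $|\mathcal T|\le\delta^{-3}|\mathcal F^+|$. This proves (5).

**Two counting estimates.** Put $L=(3v)^7$. Lemma 3.1 and (5) provide $\pi$ such that
$$
1\le AL\,Q_\pi(S)\qquad\text{for every }S\in\mathcal F. \tag{6}
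$$
In particular, (4) applies to $\mu=f/A$, whose inclusion probabilities are the $p_k$.

First, let $B\subseteq V$ and put $\kappa_k=\min\{\pi_k,1-\pi_k\}$. For $k\in B$, take $\lambda_k=2$ if $\pi_k\le1/2$, and $\lambda_k=1/2$ otherwise. Take $\lambda_k=1$ outside $B$. Since $p_k\le1-p_k$, inequality (4) yields $2^{p(B)}\le L\prod_{k\in B}(1+\kappa_k)$. Consequently,
$$
\prod_{k\in B}(1-\kappa_k)\le L\,2^{-p(B)}.
$$
The left side bounds the $Q_\pi$-probability of any family whose members are determined by their parts outside $B$. By (6),
$$
|\{S\setminus B:S\in\mathcal F\}|\le AL^2\,2^{-p(B)}. \tag{7}
$$
Taking $B=V$ gives $A\ge L^{-2}2^c$.

Second, let $H$ consist of $2c$ elements with the largest values of $x$. Call $S\in\mathcal F$ *crowded* if $|S\cap H|\ge c/2$. Apply (4) with $\lambda_k=1/2$ on $H$ and $\lambda_k=1$ elsewhere. Since $p(H)\le c/4$,
$$
\mathbb E_{Q_\pi}(3/2)^{|S\cap H|}=\prod_{k\in H}(1+\pi_k/2)\le\prod_{k\in H}(1-\pi_k/2)^{-1}\le L\,2^{c/4}.
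$$
Markov's inequality and (6) give
$$
|\{S\in\mathcal F:S\text{ is crowded}\}|\le AL^2(8/9)^{c/4}. \tag{8}
$$

**Rounding.** Fix an order of $V$ and label its elements $1,\dots,v$ accordingly. Let $B_k$ be the set of predecessors of $k$.

Starting from $(f^0,x^0,r^0)=(f,x,r)$, we construct triples $(f^j,x^j,r^j)$ for $j=1,\dots,v$. Each $f^j$ will equal 1 where $x^j(S)>r^j$ and 0 where $x^j(S)<r^j$. Let $\mathcal T^j$ be the family of $c$-sets with $x^j(S)=r^j$.

At stage $j$, consider the functions $g$ with values in $[0,1]$ that agree with $f^{j-1}$ outside $\mathcal T^{j-1}$, have sum $A$, and satisfy $d_k(g)=p_kA$ for all $k>j$. The function $f^{j-1}$ is one of them. Let $f^j$ maximize $\sum_{k\le j}2^kd_k(g)$ among them.

Duality gives $z\in\mathbb R^V$, with $z_k=2^k$ for $k\le j$, and a number $z_0$ with the following property. On $\mathcal T^{j-1}$, the function $f^j$ equals 1 where $z(S)>z_0$ and 0 where $z(S)<z_0$. Set
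$$
x^j=x^{j-1}+\eta z,\qquad r^j=r^{j-1}+\eta z_0.
$$
Here $\eta>0$ is small enough to preserve all strict inequalities among the numbers $x^{j-1}(S)$ and $r^{j-1}$. Then $f^j$ has the required form, and
$$
\mathcal T^j=\{S\in\mathcal T^{j-1}:z(S)=z_0\}.
$$
Distinct sets of powers of 2 have distinct sums. Thus a member of $\mathcal T^j$ is determined by its part outside $\{1,\dots,j\}$. For the same reason, all $c$-sets have distinct weights under $x^v$.

Let $\mathcal C=\{S:|S|=c,\ x^v(S)\ge r^v\}$. Since $|\mathcal T^v|\le1$, we have $A\le|\mathcal C|\le A+1$. This gives the stated lower bound on $|\mathcal C|$.

The indicator of $\mathcal C$ agrees with $f^{k-1}$ outside $\mathcal T^{k-1}$, and $d_k(f^{k-1})=p_kA$. Hence $|\mathcal C_k|$ differs from $p_kA$ by at most the number of members of $\mathcal T^{k-1}$ that contain $k$. That number is at most
$$
e_k=|\{S\setminus B_k:S\in\mathcal F_k\}|.
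$$
It follows that
$$
|\hat p_k-p_k|\le\frac{e_k+p_k}{A}. \tag{9}
$$

**Proof of (i).** Put the elements of $B$ first in the order. For $k\notin B$, estimate (7) gives $e_k\le AL^22^{-p(B)}$. Also $1/A\le L^22^{-p(B)}$. Summing (9) over $k\notin B$ gives at most
$$
(v+c)L^2\,2^{-p(B)}\le(3v)^{15}\,2^{-p(B)}.
$$

**Proof of (ii).** Order $V$ by independent uniform times $\theta_k\in[0,1]$. Put
$$
\theta^*=\frac4c\ln\frac{|\mathcal F|}A,\qquad B=\{k:\theta_k\le\theta^*\}.
$$
Then $\mathbb E\,p(B)\le4\ln(|\mathcal F|/A)$.

For $S\in\mathcal F_k$, let $h(S,k)$ count the members of $\mathcal F$ that agree with $S$ outside $B_k$. Then $e_k=\sum_{S\in\mathcal F_k}1/h(S,k)$.

Suppose that $S$ is not crowded, so that $|H\setminus S|\ge c$ and $|S\setminus H|\ge c/2$. Let $\xi$ and $\zeta$ be the numbers of elements of $B_k$ in these two sets. Replacing an element of $S\setminus H$ by one of $H\setminus S$ does not decrease $x(S)$. We can fix $\min\{\xi,\zeta\}$ disjoint replacements inside $B_k$ and perform any subset of them. Therefore
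$$
1/h(S,k)\le2^{-\min\{\xi,\zeta\}}\le2^{-\xi}+2^{-\zeta}.
$$
Given $\theta_k=\theta$, each other element lies in $B_k$ independently with probability $\theta$. So
$$
\mathbb E\big[1/h(S,k)\mid\theta_k=\theta\big]\le(1-\theta/2)^c+(1-\theta/2)^{c/2-1}\le3e^{-\theta c/4}.
$$
Each set has $c$ elements. Using (8) for the crowded sets, we get
$$
\mathbb E\sum_{k\notin B}e_k\le c|\mathcal F|\int_{\theta^*}^\infty3e^{-\theta c/4}\,d\theta+cAL^2(8/9)^{c/4}=12A+cAL^2(8/9)^{c/4}.
$$

The vectors $\hat p$ and $p$ are nonnegative and have the same sum, so
$$
\|\hat p-p\|\le2p(B)+2\sum_{k\notin B}|\hat p_k-p_k|.
$$
Combining this with (9) and $1/A\le L^2(8/9)^{c/4}$ gives
$$
\mathbb E\|\hat p-p\|\le8\ln\frac{|\mathcal F|}A+24+4cL^2(8/9)^{c/4}.
$$
Some order does at least as well as the mean. Now (5) and $4c\le3v$ give (ii). ∎

### 4.3 Proof of Theorem 4.1

Two probability vectors are at distance at most 2, so a bound of 2 or more is met by any weights. For the construction we assume $\Delta\le1/32$; we check below that this covers all other cases. Put
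$$
s=\lfloor1/(8\Delta)\rfloor,\qquad c=s-1\ge1/(16\Delta).
$$
Note that $s\tau_k\le1/8$ for all $k$.

**The construction.** Choose a union $k_0$ and let $V=U\setminus\{k_0\}$. Let $\mathcal C=\{S:|S|=c,\ x(S)\ge r\}$ come from Proposition 4.4, for a vector $p$ specified below. Take $M>|r|+\|x\|$ and $M'\ge2M$, and define
$$
X_k=M+x_k\quad(k\in V),\qquad X_{k_0}=M',\qquad q=M'+cM+r.
$$
A coalition of at most $s$ unions wins in $[q;X]$ exactly when it has the form $\{k_0\}\cup S$ with $S\in\mathcal C$. These coalitions have distinct weights, and
$$
\psi_{k_0}[q;X]=1/s,\qquad\psi_k[q;X]=\hat p_k/s\quad(k\in V).
$$
For $M'=2M$, the majority requirement is at most $(c+3)/(v+1)$. This is below $1/2$ because $v\ge8c$. The requirement tends to 1 as $M'\to\infty$, so we can choose $M'$ to make it equal to $\alpha$.

Apply Theorem 4.3 with $\sigma^k_i=t_i/\tau_k$, choosing $\sigma^k$ arbitrarily if $\tau_k=0$. Since $|\mathcal C|\ge(3n)^{-14}2^c$, the resulting weights satisfy, for every $K\subseteq U$,
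$$
\sum_{k\in K}\sum_{i\in P_k}|\Psi_i-t_i|\le\sum_{k\in K}\big|\psi_k[q;X]-\tau_k\big|+(3n)^{16}\,2^{-c}. \tag{10}
$$

**Parts (a) and (b).** There is an absolute constant $C_0$ such that $C_0\Delta\ln n\le1$ implies both $\Delta\le1/32$ and $(3n)^{17}(8/9)^{c/4}\le1$. Take $C\ge2C_0$. If $C_0\Delta\ln n>1$, then (a) is trivial and the hypothesis of (b) fails.

Otherwise, choose any $k_0$ and put $p_k=c\tau_k/(1-\tau_{k_0})$ for $k\in V$. Then $c\tau_k\le p_k\le s\tau_k\le1/8$. The probability vector with coordinate $1/s$ at $k_0$ and $p_k/s$ elsewhere exceeds $\tau$ only at $k_0$. It is therefore within $2/s$ of $\tau$.

The last term of (10) is at most $1/n\le\Delta$. Proposition 4.4(ii) and (10) give
$$
\|\Psi-t\|\le16\Delta\big(27+8\ln\min\{n^2,\,1+\delta^{-3}\}\big)+\Delta.
$$
For a large enough $C$, this proves (a). It also proves (b), since there $\delta\ge c\Delta/\rho\ge1/(16\rho)$.

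**Part (c).** We may assume that the stated bound is below 2. Then $\tau(B)>32\Delta$, so $\Delta<1/32$ and $s\tau(B)>2$.

Choose $k_0\in B$, and put $p_k=s\tau_k$ for $k\notin B$. On $B\setminus\{k_0\}$, scale the numbers $s\tau_k$ down by a common factor so that they sum to $s\tau(B)-1$. Then $p\in[0,1/8]^V$ and $p(V)=c$.

Apply Proposition 4.4(i) to $B\setminus\{k_0\}$, and use (10) with $K=U\setminus B$. The error outside $B$ is at most
$$
(3n)^{15}\,2^{1-s\tau(B)}+(3n)^{16}\,2^{1-s}\le(3n)^{17}\,2^{-\tau(B)/(16\Delta)}.\qquad∎
$$

## 5 Application example: The International Monetary Fund

The data in [15] describe 188 countries grouped into 25 constituencies, none with more than 17 members. The constants of Theorem 4.1 are too large for a body of this size, but Theorem 4.3 is already informative.

Under the 50% requirement, the least winning size reported in [15] is 7. Six constituencies have power $1/7$ each, and four have power $1/28$ each. There are thus only four least size winning coalitions, and each of the last four constituencies plays a single internal game. However such a constituency redistributes its votes, no member can hold a fraction of its power strictly between $1/2$ and $1$.

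Suppose instead that the 25 constituencies are meant to have equal power. Give them weights $1+\eta2^k$, with $\eta$ small, and keep the 50% requirement. The least winning size is now 13, and there are $\binom{25}{13}=5{,}200{,}300$ least size winning coalitions.

Let each constituency choose any division of its power, for instance by population or by financial contribution. By Theorem 4.3, some country weights implement all these choices simultaneously, with total error at most
$$
\frac{2\cdot17\cdot188}{13\cdot5{,}200{,}300}<10^{-4}.
$$

## Conclusion

When only the smallest winning coalitions form, power need not become proportional to weight. If those coalitions are much larger than $\ln n$, it approximately follows a logistic curve. Weighted voting nevertheless remains flexible. When $\Delta\ln n$ is small, every target is approximately attainable under the Felsenthal Owen index, for any partition and any majority requirement in $[1/2,1)$. Small unions present no additional obstacle, because their different sets of allies give them many different internal quotas.

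These results have limitations. They establish that suitable weights exist, but they give no efficient algorithm, and the weights may require high precision. For unions with very unequal shares, a logarithmic factor separates the upper bound of Theorem 4.1(a) from the lower bound of Theorem 4.2(a). We do not know whether it can be removed.

## Appendix: Proof of Theorem 4.2

By (2) and the triangle inequality, it suffices to bound the errors $|\psi_k-\tau_k|$ of a weighted game $[q;X]$ on $U=\{1,\dots,u\}$. Let $\mathcal F$ be its family of least size winning coalitions, and let $c$ be their size.

**An inequality for equal shares.** Suppose that $\tau$ is constant on a nonempty set $E\subseteq U$, and put $J=U\setminus E$. For $Y\subseteq J$, the *layer* of $Y$ consists of the $c$-sets $S$ with $S\cap J=Y$. For each nonempty layer, let $a_Y$ be the number of its members that lie in $\mathcal F$, and let $\varphi_Y$ be their proportion. We claim that
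$$
\sum_Ya_Y(1-\varphi_Y)\le c|\mathcal F|\sum_{k\in E}|\psi_k-\tau_k|. \tag{11}
$$

Join two members of a layer if they differ by one exchange. The result is a Johnson graph. Unless it has a single vertex, its Laplacian spectral gap is $|E|$ (see [3]). Hence at least $|E|\,a_Y(1-\varphi_Y)$ of its edges join a winning set to a losing one.

If $X_k\ge X_l$, replacing $l$ by $k$ preserves winning. So, over all layers, exactly $|\mathcal F_k|-|\mathcal F_l|$ such edges exchange $k$ and $l$. The total number of these edges is therefore
$$
c|\mathcal F|\sum_{\{k,l\}\subseteq E}|\psi_k-\psi_l|\le c|\mathcal F|\,|E|\sum_{k\in E}|\psi_k-\tau_k|.
$$
This proves (11).

**Part (a).** This target was used by Kurz and Napel [11] as a hard case for Banzhaf heuristics. Take $J=Y=\{u\}$ and put $y=u\psi_u$. Then $a_Y=c|\mathcal F|\psi_u$. Since $|\mathcal F|\le\binom uc$, we also have $\varphi_Y=a_Y/\binom{u-1}{c-1}\le y$. By (11),
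$$
u\|\psi-\tau\|\ge y(1-y)_++|y-y_0|,\qquad y_0=\frac u{2u-1}\in\left(\tfrac12,\tfrac23\right].
$$
The function $y(1-y)_+$ is 1-Lipschitz on $[0,\infty)$. The right side is thus at least $y_0(1-y_0)\ge2/9$. Since $\Delta\le4/(3u)$, we conclude that $\|\psi-\tau\|\ge\Delta/6$.

**Part (b).** Put $\varepsilon=u^{-2}2^{-34b}$. Choose $\tau_1,\dots,\tau_{2b}$ independently and uniformly in $[1/(2u),1/u]$, and divide the remainder equally among the other unions. All shares then lie in $[1/(2u),2/u]$.

Suppose that some game has error at most $\varepsilon$ outside a set $B$ of at most $b$ unions. After permuting the last $u-2b$ unions, we may assume that $B\subseteq J=\{1,\dots,3b\}$.

We round by majority, as Alon and Edelman [1] do. Let $\mathcal F^*$ be the union of the layers with $\varphi_Y\ge1/2$. By (11),
$$
|\mathcal F\,\triangle\,\mathcal F^*|\le2\sum_Ya_Y(1-\varphi_Y)\le2c\varepsilon|\mathcal F|<|\mathcal F|.
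$$
So $\mathcal F^*$ is nonempty, and the uniform laws on $\mathcal F$ and $\mathcal F^*$ differ by at most $2c\varepsilon$ on any event. Hence $\psi^*_k=|\mathcal F^*_k|/(c|\mathcal F^*|)$ is within $2\varepsilon$ of $\psi_k$. It follows that $|\tau_k-\psi^*_k|\le3\varepsilon$ for at least $b$ of the indexes $k\le2b$.

We now count the possible families $\mathcal F^*$. For fixed $|Y|$, the proportion $\varphi_Y$ is a nondecreasing function of $X(Y)$. The selected layers therefore have the form $\{Y:X(Y)\ge r_{|Y|}\}$, for some numbers $r_0,\dots,r_{3b}$. This set is cut out of $2^{3b}$ fixed points of $\mathbb R^{6b+1}$ by a halfspace through the origin.

By Sauer's lemma [18], such halfspaces cut at most $(m+1)^d$ subsets out of $m$ points of $\mathbb R^d$. Including the choice of $c$, there are at most
$$
u\,(2^{3b}+1)^{6b+1}\le u\,2^{28b^2}
$$
possible families $\mathcal F^*$.

There are at most $4^b$ choices of the $b$ indexes. For a fixed family and a fixed choice, the required inequalities hold with probability at most $(12u\varepsilon)^b$. The probability that a suitable game and set $B$ exist is thus at most
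$$
u\,2^{28b^2}\,4^b\,(12u\varepsilon)^b=u^{1-b}\big(48\cdot2^{-6b}\big)^b<1.
$$
Some vector $\tau$ therefore admits none, and any target with these shares proves (b). ∎
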